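# Without Stabilizability, the Riccati Inequality of Indefinite LQ Control for Markov Jump Systems Is a General Semidefinite Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** An indefinite linear quadratic problem for a discrete-time system with Markov jumps and multiplicative noise can be made semidefinite whenever a certain linear matrix inequality, the Riccati inequality, has a solution. This article determines how hard that condition is to verify when stabilizability is not assumed. Every spectrahedron is a linear image of the solution set of such an inequality, and exact feasibility is polynomial-time equivalent to general semidefinite feasibility. This holds for one mode with one scalar noise, and for two modes without noise, even when there is no control and second moments grow at most like $k^3$. If there is no control and the growth is $o(k^3)$, we decide feasibility in polynomial time. For mean square stable systems, the existence of a negative semidefinite solution is again equivalent to general semidefinite feasibility.

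We also treat the Riccati equation with scalar state, positive weights and arbitrarily many modes. Every compact real algebraic set is homeomorphic to the set of nonpositive solutions for some stable system, and to the set of all solutions for some non-stabilizable system. Both existence problems are $\exists\mathbb R$-complete.

## 1 Introduction

Failures, repairs and sudden changes of environment make many plants switch at random among several linear models. Markov jump linear systems describe this behaviour, and their linear quadratic (LQ) theory with semidefinite weights is well developed [2].

Chen, Li and Zhou [3] observed that a stochastic LQ problem can be well posed with indefinite weights. Ait Rami and Zhou [4] tied the infinite-horizon problem to a linear matrix inequality (LMI). Markov jumps were treated in [5] in continuous time and in [6] in discrete time. These three papers assume mean square stabilizability and work with the maximal solution of a Riccati equation.

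Li, Han and Zhang [1] set out to obtain stabilizability as a conclusion. Besides exact observability, they assume that a set $\mathcal S$, defined by the LMI and a kernel condition, is nonempty. An element of $\mathcal S$ converts the indefinite cost into a semidefinite one; a related device appears in [7]. They regard these hypotheses as easier to check than the operator and spectral radius conditions of [6]. This raises the question of what it takes to check them.

Deterministic theory gives reason for hope. In the regular, controllable, continuous-time case, a solvable Riccati inequality has a largest and a smallest solution, and both solve the Riccati equation. The solutions of the equation are classified by invariant subspaces [8], [9], [11]. The smallest solution therefore decides whether a negative semidefinite one exists, which is the hypothesis of the free-endpoint theory in [10], [11]. Scherer [12] studied the inequality for uncontrollable systems.

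General semidefinite feasibility is a different matter. No polynomial-time exact algorithm is known for it [13], [15]. Such an algorithm would also compare numbers given by arithmetic circuits [14] and solve simple stochastic games [15]. Recent complexity results in control, such as [16], concern nonconvex design problems. We know of no earlier completeness theorem for the inequality or the equation studied here.

The contributions of this article are as follows.

1. Without stabilizability, every spectrahedron is a linear image of some $\mathcal S$, and deciding $\mathcal S\ne\emptyset$ is equivalent to general semidefinite feasibility. The single inequality $A'PA+B'PB-P+Q\ge0$ with cubic growth of second moments suffices (Theorem 1).
2. For systems without control whose growth is slower than cubic, linear algebra decides the question in polynomial time (Theorem 2).
3. For mean square stable systems, the same equivalence holds if a negative semidefinite solution is required. It also holds for the strict inequalities (Theorem 3).
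4. Every compact real algebraic set occurs as the set of nonpositive solutions of the coupled scalar Riccati equations of a stable system. Without stabilizability it occurs as the whole solution set (Theorem 4). This is a universality theorem in the sense of Mnëv [17].

The complexity statements concern exact decisions, not numerical approximation.

Section 2 states the problems and the auxiliary lemmas. Section 3 proves the theorems, Section 4 gives examples, and Section 5 concludes.

We use the following notation.

- $Y'$, $Y^\dagger$: the transpose and the pseudo-inverse of $Y$.
- $Y\ge0$ ($Y>0$): $Y$ is positive semidefinite (definite).
- $Y|_U$: the quadratic form of $Y$ restricted to the subspace $U$.
- $\mathbf 1$: the vector of ones.

## 2 Preliminaries

Consider the system and cost

$$x(k+1)=(A_{\theta(k)}+B_{\theta(k)}\omega(k))x(k)+(C_{\theta(k)}+D_{\theta(k)}\omega(k))u(k),\tag{1}$$

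$$J_N=\mathrm E\sum_{k=0}^N\big[x(k)'Q_{\theta(k)}x(k)+u(k)'R_{\theta(k)}u(k)\big].$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $\theta$ is a Markov chain on $\{1,\dots,L\}$ with transition matrix $\rho$. The scalar noises $\omega(k)$ are independent of each other and of $\theta$, with mean $0$ and variance $1$. The weights $Q_i,R_i$ are symmetric.

For symmetric matrices $P=(P_1,\dots,P_L)$, put $\mathcal E_i=\mathcal E_i(P)=\sum_j\rho_{ij}P_j$ and

$$\tilde Q_i(P)=Q_i+A_i'\mathcal E_iA_i+B_i'\mathcal E_iB_i-P_i,\qquad M_i(P)=C_i'\mathcal E_iA_i+D_i'\mathcal E_iB_i,$$

$$\Upsilon_i(P)=R_i+C_i'\mathcal E_iC_i+D_i'\mathcal E_iD_i,\qquad H_i(P)=\begin{bmatrix}\tilde Q_i&M_i'\\ M_i&\Upsilon_i\end{bmatrix}.$$

As in [1], define

$$\mathcal S=\{P:\ H_i(P)\ge0,\ \ \mathrm{Ker}\,\Upsilon_i\subseteq\mathrm{Ker}\,C_i\cap\mathrm{Ker}\,D_i\ \text{ for all }i\}.$$

Let $\mathcal G$ be the solution set of the generalized algebraic Riccati equation

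$$\tilde Q_i=M_i'\Upsilon_i^\dagger M_i,\qquad\Upsilon_i\Upsilon_i^\dagger M_i=M_i,\qquad\Upsilon_i\ge0\qquad(1\le i\le L).\tag{2}$$

Write $\mathcal S_-$ and $\mathcal G_-$ for the subsets on which all $P_i\le0$.

The meaning of these sets comes from the identity

$$J_N=\mathrm E\Big[x(0)'P_{\theta(0)}x(0)+\sum_{k=0}^N\begin{bmatrix}x(k)\\u(k)\end{bmatrix}'H_{\theta(k)}(P)\begin{bmatrix}x(k)\\u(k)\end{bmatrix}-x(N+1)'P_{\theta(N+1)}x(N+1)\Big].$$

An element of $\mathcal S$ makes the running cost nonnegative. An element of $\mathcal S_-$ makes the terminal term nonnegative too, so that $-P$ defines a nonnegative storage function.

**Problem 1.** Describe the sets that occur as $\mathcal S,\mathcal S_-,\mathcal G,\mathcal G_-$. For rational data, find the complexity of deciding whether they are nonempty.

**Definition 1.** System (1) is of *type N* if $L=1$. It is of *type J* if $L=2$, $\rho_{ij}=1/2$ and $B_i=D_i=0$. Its *growth* $\sigma(k)$ is the maximum of $\mathrm E|x(k)|^2$ over unit initial states and initial modes, with $u=0$. It is *mean square stable* if $\sigma(k)\to0$.

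**Definition 2.** A *pencil* is $F(z)=F_0+\sum_{j=1}^dz_jF_j$ with symmetric $s\times s$ coefficients. The set $\{z:F(z)\ge0\}$ is a *spectrahedron*. *Semidefinite feasibility* asks whether this set is nonempty for a given rational pencil. A problem is *SDP-complete* if it is equivalent to semidefinite feasibility under polynomial-time many-one reductions. It is *$\exists\mathbb R$-complete* if it is so equivalent to real solvability of polynomial systems; such a problem is NP-hard.

**Lemma 1.** Each of the questions $\mathcal S\neq\emptyset$, $\mathcal S_-\ne\emptyset$, and solvability of

$$H_i(P)>0,\qquad P_i<0\qquad(1\le i\le L)\tag{3}$$

reduces to semidefinite feasibility. The questions $\mathcal G\ne\emptyset$ and $\mathcal G_-\ne\emptyset$ lie in $\exists\mathbb R$.

*Proof.* By the extended Schur lemma [21], the conditions $X\ge0$ and $\mathrm{Ker}\,X\subseteq\mathrm{Ker}\,G$ hold exactly when $\left[\begin{smallmatrix}X&G'\\G&tI\end{smallmatrix}\right]\ge0$ for some $t$. This expresses the kernel condition. With $G=I$ it expresses $X>0$.

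Equation (2) says that $\Upsilon_i=Z_iZ_i'$, $M_i+\Upsilon_iG_i=0$ and $\tilde Q_i+M_i'G_i=0$ for some $Z_i,G_i$. A further factorization expresses $-P_i\ge0$. ∎

We next realize a map $\Phi(Y)=\sum_wK_w'YK_w$, with $K_w\in\mathbb R^{q\times p}$, using one scalar noise. Pad the list with zero matrices so that $w$ runs over the binary words of some length $\ell\ge1$. For $0\le t\le\ell$, let $X_t$ be a direct sum of copies of $\mathbb R^p$ indexed by the words of length $t$. Define $A$ and $B$ as follows.

- On $X_t$ with $t<\ell$, the map $A$ moves copy $w$ to copy $w0$, and $B$ moves it to copy $w1$.
- On $X_\ell$, the map $A$ sends $(x_w)$ to $\sum_wK_wx_w\in X_{\rm out}=\mathbb R^q$, and $B=0$.

In the *closed realization*, $q=p$, $X_{\rm out}=X_0$, and the state space is $X_0\oplus\dots\oplus X_\ell$. In the *open realization*, $X_{\rm out}$ is one more summand, on which $A=B=0$. Diagonal blocks are written $P^{[t]}$ and $P^{[\rm out]}$.

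**Lemma 2.** Let $Q$ be block diagonal and zero on $X_1,\dots,X_\ell$.

(i) If $\tilde Q(P)\ge0$ and $Y=P^{[\rm out]}$, then $P^{[0]}\le Q^{[0]}+\Phi(Y)$.

(ii) Any blocks $P^{[0]}$ and $P^{[\rm out]}=Y$, equal in the closed case, extend to a block diagonal $P$ for which $\tilde Q(P)$ is block diagonal and zero on $X_1,\dots,X_\ell$. Its block on $X_0$ is $Q^{[0]}+\Phi(Y)-P^{[0]}$. If $P^{[0]}\le 0$ and $Y\le0$, then $P\le0$.

*Proof.* The block of $A'PA+B'PB$ on $X_t$ is $\Phi_t(P^{[t+1]})$, where $P^{[\ell+1]}$ means $Y$. The linear maps $\Phi_t$ preserve order, and $\Phi_0\cdots\Phi_\ell=\Phi$. For (i), chain the inequalities given by the diagonal blocks. For (ii), set $P^{[t]}=\Phi_t(P^{[t+1]})$ for $1\le t\le\ell$. No off-diagonal blocks arise, because $A$ and $B$ send distinct summands into distinct summands. ∎

**Lemma 3.** To a type N system with $D=0$, associate the type J system with $A_1=A+B$, $A_2=A-B$ and the same $C,Q,R$ in both modes.

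(i) If $(P_1,P_2)$ belongs to its set $\mathcal S$, then $E=(P_1+P_2)/2$ belongs to the original set $\mathcal S$.

(ii) If $E$ is symmetric and $C'EB=0$, then the matrices $P_i=Q+A_i'EA_i-\tilde Q(E)$ have mean $E$ and satisfy $H_i(P)=H(E)$.

*Proof.* We have $A_1'EA_1+A_2'EA_2=2(A'EA+B'EB)$. In (i) this gives $H_1(P)+H_2(P)=2H(E)$, while $\Upsilon_i(P)=\Upsilon(E)$. Part (ii) follows by substitution. ∎

**Lemma 4** ([15, Theorem 5.1]). There is an absolute constant $c_0$ with the following property. Take a system of quadratic equations and inequalities in $v$ real unknowns and a parameter $T$, with integer coefficients of at most $b$ bits. Then it is solvable either for all $T>2^{b2^{c_0v}}$ or for none of them.

The next lemma uses the dual of repeated squaring, an idea taken from [14], [15].

**Lemma 5.** Semidefinite feasibility reduces in polynomial time to solvability of a strict homogeneous inequality $\sum_jz_jF_j>0$.

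*Proof.* Clear denominators and apply Lemma 4 to $F(z)=GG'$, $|z|^2<T$. This gives a polynomially bounded $k$ such that a feasible pencil has a solution with $|z|^2<2^{2^k}$. Apply the lemma again to

$$TF(z)+I=GG',\qquad|z|^2\le y_k,\qquad y_0=2,\qquad y_{j+1}=y_j^2.$$

If $F$ is infeasible, compactness makes this system unsolvable for large $T$. Hence, for a polynomially bounded $l$, feasibility of $F$ is equivalent to solvability of

$$\begin{bmatrix}t&z'\\z&I\end{bmatrix}>0,\qquad F(z)+\tau I>0,\qquad t<2^{2^k},\qquad\tau<(1/2)^{2^l}.$$

It remains to express $t<c^{2^k}$, for $c>0$, by a short strict LMI. With $\alpha_k=1$, use

$$\begin{bmatrix}\beta_j&\alpha_j/2\\\alpha_j/2&\alpha_{j+1}\end{bmatrix}>0\quad(0\le j<k),\qquad t<c\alpha_0-\sum_j\beta_j.$$

Put $y_j=c^{2^j}$. Evaluating the $j$th matrix on $(1,-y_j)$ and summing gives $c\alpha_0-\sum\beta_j<y_k$. Conversely, for any $\delta>0$ the choice $\alpha_j=2y_j\alpha_{j+1}$, $\beta_j=\alpha_{j+1}y_j^2+\delta$ satisfies the matrix inequalities and gives the value $y_k-k\delta$. Finally, multiply all constant terms by a new unknown $z_0$ and add the inequality $z_0>0$. ∎

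**Lemma 6** ([18]). It is $\exists\mathbb R$-complete to decide whether a family of integer quadratic polynomials has a common zero in the closed unit ball.

## 3 Main Result

**Theorem 1.** For every pencil $F$ there are a system of type N and a system of type J, with $C_i=D_i=0$, $R_i=1$ and $\sigma(k)=O(k^3)$, such that

$$\{z(P):P\in\mathcal S\}=\{z:F(z)\ge0\}.$$

Here $z(P)$ consists of $d$ fixed entries of $\mathcal E_1(P)$. The state dimension is $O((s+d)^2)$. The dynamics depend affinely on $F_1,\dots,F_d$, and the weight depends linearly on $F_0$. In particular, deciding $\mathcal S\ne\emptyset$ is SDP-complete on either class.

*Proof.* Write a vector of $\mathbb R^{3s+d+3}$ as $x=(\phi,\hat\phi,\zeta,\xi,\hat\xi,\nu,\gamma)$. The first three components are scalars, $\xi,\hat\xi,\nu\in\mathbb R^s$, and $\gamma\in\mathbb R^d$. Denote the corresponding unit vectors by $f,\hat f,h,e_a,\hat e_a,v_a,g_j$. Let $\Phi(Y)=\sum K'YK$, where $K$ runs over the following $2s+d+3$ matrices:

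$$K_0=I+f\hat f'+\sum_ae_a\hat e_a',\qquad K_*=\sum_ae_av_a',$$

$$K_b=fe_b'-\sum_{a,j}(F_j)_{ab}\,g_j\hat e_a'\quad(1\le b\le s),\qquad hw'\quad(w\in\{\hat f,\hat e_1,\dots,\hat e_s,g_1,\dots,g_d\}).$$

Put $Q^{[0]}=\sum_{a,b}(F_0)_{ab}v_av_b'$ and $W=Q^{[0]}+\Phi(Y)-Y$. We show that the vectors $z=(g_j'Yf)_j$ arising from $W\ge0$ are exactly the solutions of $F(z)\ge0$.

(Necessity.) Let $W\ge0$, so that a zero diagonal entry forces a zero row. Since $K_0f=f$ and the other matrices annihilate $f$, we have $f'Wf=0$. Hence

$$0=\hat f'Wf=f'Yf.$$

The only matrices that act on $e_b$ are $K_0$ and $K_b$, with $K_0e_b=e_b$ and $K_be_b=f$. Thus $e_b'We_b=f'Yf=0$, and so

$$0=\hat e_a'We_b=e_a'Ye_b-\sum_j(F_j)_{ab}z_j.$$

Finally, $v_a'Wv_b=(F_0)_{ab}+e_a'Ye_b=F(z)_{ab}$. So $F(z)$ is a principal submatrix of $W$, and $F(z)\ge0$.

(Sufficiency.) Let $F(z)\ge0$ and $\bar F=F(z)-F_0$. Define $Y$ by

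$$x'Yx=2\phi\,z'\gamma+\xi'\bar F\xi+t\zeta^2.$$

Then $K_0'YK_0-Y$ contributes $2\hat\phi z'\gamma+2\xi'\bar F\hat\xi+\hat\xi'\bar F\hat\xi$ to $x'Wx$. The matrices $K_b$ together contribute $-2\xi'\bar F\hat\xi$, and $K_*$ contributes $\nu'\bar F\nu$. Adding the remaining terms gives

$$x'Wx=\nu'F(z)\nu+2\hat\phi\,z'\gamma+\hat\xi'\bar F\hat\xi+t(\hat\phi^2+|\hat\xi|^2+|\gamma|^2).\tag{4}$$

This is nonnegative for large $t$.

Now take the closed realization of $\Phi$, with $Q$ equal to $Q^{[0]}$ on $X_0$ and zero elsewhere. Lemma 2 gives the set identity for type N, and Lemma 3 transfers it to type J.

To bound the growth, assign levels to the unit vectors:

| vectors | $f,h$ | $e_a,g_j$ | $v_a,\hat f$ | $\hat e_a$ |
|---|---|---|---|---|
| level | $0$ | $1/2$ | $1$ | $3/2$ |

The matrix $K_0-I$ lowers the level by at least $1$. Every other $K$ lowers it by at least $1/2$. So $\sum K\otimes K-I$ lowers the total level, which is at most $3$, by at least $1$. Hence $(\Phi-I)^4=0$ and $\|\Phi^j\|=O(j^3)$.

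Let $\mathcal L(P)=A'PA+B'PB$. Each block of the block diagonal matrix $\mathcal L^k(I)$ is obtained by applying some $\Phi^j$ with $j\le k$, preceded and followed by at most $\ell$ maps $\Phi_t$. Thus $\|\mathcal L^k(I)\|=O(k^3)$. The second moments are given by $\mathcal L^k(I)$ in type N and by $A_i'\mathcal L^{k-1}(I)A_i$ in type J. Completeness now follows from Lemma 1. ∎

**Corollary 1.** (i) Let $\Omega$ be any linear image of a spectrahedron. There are fixed dynamics of type N and an affine family of weights $Q(y)$ such that $\mathcal S\ne\emptyset$ exactly when $y\in\Omega$.

(ii) Deciding whether some $P\in\mathcal S$ also satisfies the exact observability assumption of [1] is at least as hard as semidefinite feasibility.

*Proof.* (i) Write $\Omega=\{y:\ F_0(y)+\sum z_jF_j\ge0\text{ for some }z\}$ with $F_0$ affine, and apply Theorem 1.

(ii) To the type N system add a state $\eta(k+1)=x(k)+u(k)$, where $u\in\mathbb R^n$. Add $|\eta|^2$ to the cost and take $R=0$. Restricting the new LMI to $\eta=0$, $u=-x$ gives the old one.

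Conversely, if $P$ solves the old LMI, then $\mathrm{diag}(P,I/2)$ yields the form

$$x'\tilde Q(P)x+\tfrac12|x+u|^2+\tfrac12|\eta|^2.$$

Its state and control blocks are positive definite. This gives both exact observability and the kernel condition. ∎

**Remark 1.** The systems of Theorem 1 are not stabilizable, and they lie on the boundary of feasibility. If $Q$ is replaced by $Q+\varepsilon I$, then $Y=c\sum e_ae_a'+thh'$ is a solution for large $c$ and much larger $t$, whatever $F$ is. Theorem 3 treats stable systems and strict inequalities.

We next show that the problem is easy below cubic growth.

**Theorem 2.** For rational systems (1) with $C_i=D_i=0$ and $\sigma(k)=o(k^3)$, and with arbitrary $n$ and $L$, the condition $\mathcal S\ne\emptyset$ is decidable in polynomial time.

*Proof.* The conditions $R_i\ge0$ are checked separately. Put $V=\mathbb R^{nL}$ and $Q=\mathrm{diag}(Q_i)$. For a symmetric $P$ on $V$ with diagonal blocks $P_i$, let

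$$\mathcal T(P)=\mathrm{diag}\big(A_i'\mathcal E_i(P)A_i+B_i'\mathcal E_i(P)B_i\big),\qquad\mathcal D=\mathcal T-I.$$

The map $\mathcal T$ is rational and has the form $\sum_KK'PK$ for finitely many real $K$. Passing to diagonal blocks shows that we must decide whether $Q+\mathrm{Im}\,\mathcal D$ contains a positive semidefinite matrix.

Call a subspace $U$ *invariant* if every $K$ maps it into itself. Polynomials in $\mathcal T$ then preserve each of the properties $P|_U=0$ and $PU=0$. We also use the following immediate fact.

$(\ast)$ If $U$ is invariant, $P|_U\ge0$ and $\mathcal D(P)|_U=0$, then the kernel of $P|_U$ is invariant.

*Step 1: growth subspaces.* Since $\|\mathcal T^k\|\le\sigma(k)$, the eigenvalues of $\mathcal T$ lie in the closed unit disc. Those on the circle have Jordan blocks of size at most $3$. Let $\Pi$ be the projection onto $\mathrm{Ker}\,\mathcal D^3$ along $\mathrm{Im}\,\mathcal D^3$, and put $\mathcal N=\mathcal D\Pi$. Both are rational polynomials in $\mathcal T$.

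For $G\ge0$, the nonnegative sequence $x'\mathcal T^k(G)x$ equals $\sum_{|\lambda|=1}p_\lambda(k)\lambda^k$ plus an exponentially small term. The $p_\lambda$ are polynomials, and

$$p_1(k)=x'\Big[\Pi(G)+k\mathcal N(G)+\tbinom k2\mathcal N^2(G)\Big]x.$$

If some $p_\lambda\ne0$, the coefficient of the highest power of $k$ is a nonzero, nonnegative, almost periodic sequence. Its mean is positive. So $p_1$ has the largest degree and a positive leading coefficient. In particular, $p_1=0$ implies exponential decay.

For $j=0,1$, let $V_j=\{x:\ x'\mathcal T^k(I)x=O(k^j)\}$. These subspaces are invariant, and the preceding observation gives three facts.

- $\mathcal N^2(I)\ge0$, and its kernel is $V_1$.
- $\mathcal N^2(P)|_{V_1}=0$ for all $P$, and $\mathcal N(G)|_{V_1}\ge0$ for $G\ge0$. The kernel of $\mathcal N(I)|_{V_1}$ is $V_0$.
- $\mathcal N(P)|_{V_0}=0$ for all $P$, and $\Pi(I)|_{V_0}\ge0$.

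For $x\in V_1$ we can therefore write $x'\mathcal N(P)x=\mathrm{tr}(P\Sigma_x)$ with $\Sigma_x\ge0$. This functional vanishes when $P|_{V_1}=0$, and also at $P=\mathcal N(I)$. Hence

$$\mathrm{Im}\,\Sigma_x\subseteq V_0.\tag{5}$$

*Step 2: averaging.* We claim that for each $G\ge0$ there is a polynomial $p$ with

$$p(1)=1,\qquad p(\mathcal T)\Pi(G)\ge0.\tag{6}$$

If $|\lambda|=1$ and $\lambda\ne1$, then $0$ is a convex combination of powers of $\lambda$. So some polynomial $q$ with nonnegative coefficients and $q(1)=1$ vanishes to third order at all such eigenvalues. The matrix $q(\mathcal T)\mathcal T^k\Pi(G)$ is polynomial in $k$ and exponentially close to $q(\mathcal T)\mathcal T^k(G)\ge0$. Its principal minors are polynomials in $k$, so they are eventually nonnegative. This proves (6).

Since $\mathrm{Im}(I-\Pi)\subseteq\mathrm{Im}\,\mathcal D$, it is therefore equivalent to seek a positive semidefinite matrix in the affine space

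$$\mathcal H=\Pi(Q)+\mathrm{Im}\,\mathcal N.$$

Note that $\mathcal T(\mathcal H)\subseteq\mathcal H$.

*Step 3: the tests.* All members of $\mathcal H$ agree on $V_0$.

**Test (a).** Their common restriction to $V_0$ is positive semidefinite.

Let $Y_0$ be its kernel, which is invariant by $(\ast)$.

**Test (b).** The affine space $\mathcal H_1=\{H\in\mathcal H:HY_0=0\}$ is nonempty.

Write $G_U$ for the orthogonal projector with kernel $U$. Define

$$\mathcal V=\{P:\mathcal D(P)Y_0=0\},\qquad U_0=\{y\in Y_0:\ y'PY_0=0\text{ for all }P\in\mathcal V\},$$

$$Z=\mathrm{Ker}\big(\mathcal N(G_{U_0})|_{V_1}\big)=\{x\in V_1:\mathrm{Im}\,\Sigma_x\subseteq U_0\}.$$

The subspace $Z$ contains $V_0$ and is invariant by $(\ast)$. Two members of $\mathcal H_1$ differ by $\mathcal N(P)$ for some $P\in\mathrm{Im}\,\Pi$. Then $\mathcal N(P)=\mathcal D(P)$, so $P\in\mathcal V$, and $\mathrm{tr}(P\Sigma_x)=0$ for $x\in Z$. Thus all members of $\mathcal H_1$ agree on $Z$.

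**Test (c).** Their common restriction to $Z$ is positive semidefinite.

Let $Y_1$ be its kernel, so that $Y_1\cap V_0=Y_0$. Since $\mathcal T(\mathcal H_1)\subseteq\mathcal H_1$, fact $(\ast)$ shows that $Y_1$ is invariant.

**Test (d).** Some $H\in\mathcal H_1$ satisfies $HY_1=0$.

If $\mathcal H$ has a positive semidefinite member, all four tests succeed. They take a fixed number of rounds of rational linear algebra, hence polynomial time.

*Step 4: the tests suffice.* Fix $P\in\mathcal V$, and let $G=\Pi(I)$. For $y\in Y_0$ we have $x'Py=x'\mathcal T^k(P)y$ for all $x$ and $k$. If also $y'Gy=0$, then $y'\mathcal T^k(I)y$ decays exponentially, and Cauchy–Schwarz gives $x'Py=0$. Hence

$$x'P^\sharp x=\sup_{y\in Y_0}(2x'Py-y'Gy)$$

is a finite positive semidefinite form. It vanishes exactly when $x'PY_0=0$. For $y\in Y_0$,

$$2x'Py-y'Gy=\sum_K\big[2(Kx)'PKy-(Ky)'GKy\big]\le x'\mathcal T(P^\sharp)x.$$

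So $\mathcal D(P^\sharp)\ge0$. By (6) there is a matrix $S_P\ge0$ in $\mathrm{Im}\,\mathcal N$ that agrees with $\mathcal N(P^\sharp)$ on $V_1$. For $x\in Z$ we have $x'S_Px=\mathrm{tr}(P^\sharp\Sigma_x)=0$. Thus $S_PZ=0$.

Let $P$ run over a basis of $\mathcal V$, and put

$$S=\mathcal N(G_{Y_1})+\sum_PS_P.$$

Then $S\in\mathrm{Im}\,\mathcal N$, $SY_1=0$ and $S|_{V_1}\ge0$. Suppose $x\in V_1$ and $x'Sx=0$. The first term and (5) give $\mathrm{Im}\,\Sigma_x\subseteq Y_1\cap V_0=Y_0$. The other terms then give $\mathrm{Im}\,\Sigma_x\subseteq U_0$. So the kernel of $S|_{V_1}$ lies in $Z$.

Take $H$ from Test (d). It is positive definite on $Z/Y_1$. By Finsler's lemma, $H+tS$ is positive definite on $V_1/Y_1$ for large $t$. By the same lemma, $H+tS+t_1\mathcal N^2(I)$ is positive definite on $V/Y_1$ for large $t_1$. This matrix annihilates $Y_1$, so it is a positive semidefinite member of $\mathcal H$. ∎

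We turn to stable systems. The next proof exploits Kadison's observation [20] that two incomparable symmetric matrices have no greatest common lower bound.

**Theorem 3.** Let $F(z)=\sum_{j=1}^dz_jF_j$ be a homogeneous pencil. There are a system of type N and a system of type J with the following properties, where $z(P)$ consists of $d$ fixed entries of $\mathcal E_1(P)$.

(i) $\sigma(k)=0$ for large $k$, $R_i=I$, and $Q_i$ is diagonal with exactly one negative entry.

(ii) Every $P\in\mathcal S_-$ satisfies $F(z(P))>0$.

(iii) If $F(z)>0$, then for small $\varepsilon>0$ there is a solution of (3) with $z(P)=\varepsilon z$.

For rational $F$ the construction takes polynomial time. Consequently, both $\mathcal S_-\ne\emptyset$ and solvability of (3) are SDP-complete for mean square stable systems of either type.

*Proof.* For $1\le b\le s$, define $K_b:\mathbb R^s\to\mathbb R^{1+d}$ by

$$K_bu=\big(u_b,\ \tfrac12(F_1u)_b,\dots,\tfrac12(F_du)_b\big).$$

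Take the open realization of $\Phi(Y)=\sum_bK_b'YK_b$. Let $C$ be the inclusion of $X_0=\mathbb R^s$, and let $D=0$ and $R=I$. Let $Q$ equal $\Lambda=\mathrm{diag}(-1,I_d)$ on $X_{\rm out}$ and zero elsewhere. Every product of $\ell+2$ factors $A,B$ vanishes, which gives (i). Direct calculation shows that

$$Y=\begin{bmatrix}-1-a&z'\\z&-Z\end{bmatrix}\quad\Longrightarrow\quad I+\Phi(Y)=F(z)-aI-\tfrac14\sum_{i,j}Z_{ij}F_iF_j.\tag{7}$$

(Necessity.) Let $P\in\mathcal S_-$, and write $Y=P^{[\rm out]}$ as in (7). From $Y\le0$ we get $Z\ge0$, and hence $\sum Z_{ij}F_iF_j\ge0$. The last block of $\tilde Q(P)\ge0$ says $Y\le\Lambda$, so $a\ge0$. Since $C$ is injective, the kernel condition gives $\Upsilon(P)>0$. By Lemma 2,

$$0<I+P^{[0]}\le I+\Phi(Y)\le F(z).$$

Lemma 3(i) extends this to type J.

(Sufficiency.) Let $F(z)>0$. In (7) replace $(z,a,Z)$ by $(\varepsilon z,\varepsilon^2|z|^2,\varepsilon^2zz')$. Schur complements give $Y\le0$ and $Y\le\Lambda$. For small $\varepsilon$ we also have $I+\Phi(Y)=\varepsilon F(z)+O(\varepsilon^2)>0$.

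Apply Lemma 2(ii) with $P^{[0]}=\Phi(Y)$. It gives a block diagonal $P\le0$ with $\tilde Q(P)=\mathrm{diag}(0,\Lambda-Y)\ge0$ and $\Upsilon(P)>0$.

With $\mathcal L(P)=A'PA+B'PB$, put $E=P-\delta\sum_{k\ge0}\mathcal L^k(I)$. This matrix is block diagonal and negative definite, and $\tilde Q(E)=\tilde Q(P)+\delta I$. The ranges of $A$ and $B$ are orthogonal to $X_0$, so $C'EA=C'EB=0$. Hence $H(E)>0$ for small $\delta>0$, and $z(E)=\varepsilon z$.

For type J use Lemma 3(ii). Its matrices are negative definite, because

$$P_i=A_i'EA_i+\mathrm{diag}(0,Y)-\delta I.$$

Completeness follows from Lemmas 1 and 5. ∎

**Remark 2.** The construction depends on $Q$ being indefinite. Suppose the system is stable and $R_i>0$. If all $Q_i\ge0$, then $0\in\mathcal S_-$. If all $Q_i\le0$, iterating $\tilde Q_i(P)\ge0$ gives $\mathcal S_-=\mathcal S$, so the sign requirement is vacuous.

The last theorem concerns equation (2). The encoding of squares by additions and inversions follows [19].

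**Theorem 4.** Let $\Omega\subset\mathbb R^d$ be the zero set of a real polynomial $\psi$. Assume that $\Omega$ is compact, possibly empty. There are systems with $n=m=1$, $B_i=D_i=0$ and $Q_i,R_i>0$ of the following two kinds.

(i) In the first, $0<A_i\le1/2$, $C_i=1$ and all $\rho_{ij}>0$. An affine map restricts to a homeomorphism $\mathcal G_-\to\Omega$.

(ii) The second is not stabilizable. An affine map restricts to a homeomorphism $\mathcal G\to\Omega$.

Deciding $\mathcal G_-\ne\emptyset$ for the first kind, and $\mathcal G\ne\emptyset$ for the second, is $\exists\mathbb R$-complete.

*Proof.* *Step 1: an inversion system.* Using $4ab=(a+b)^2-(a-b)^2$, choose polynomials $\psi_1,\dots,\psi_q$ such that each $\psi_k$ is an affine function of $y,\psi_1^2,\dots,\psi_{k-1}^2$, and $\psi$ is an affine function of $y,\psi_1^2,\dots,\psi_q^2$. Put $L=3+2d+3q$ and $\delta=1/(4L)$. Choose $\varepsilon>0$ so that all $\varepsilon|y_j|$ and $\varepsilon|\psi_k(y)|$ are at most $\delta/(4L)$ on $\Omega$.

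Name the coordinates of $r\in\mathbb R^L$ as $r_1,r_2,r_3,p_j,\hat p_j,s_k,\hat s_k,t_k$. In the formulas for $\psi_k$ and $\psi$, substitute $(p_j-1)/\varepsilon$ for $y_j$ and $(1-t_k)/\varepsilon^2$ for $\psi_k^2$. This gives affine functions $\Psi_k(r)$ and $\Psi(r)$. Consider

$$\begin{aligned}&1/r_1=r_1,\qquad1/r_2=r_3,\qquad1/r_3=r_2,\\&1/p_j=\hat p_j,\qquad1/\hat p_j=p_j+\Psi,\\&1/s_k=1+\varepsilon\Psi_k,\qquad1/\hat s_k=1-\varepsilon\Psi_k,\qquad1/t_k=(s_k+\hat s_k)/2.\end{aligned}\tag{8}$$

A positive solution has $r_1=1$, $\Psi=0$ and $t_k=1-\varepsilon^2\Psi_k^2$. Put $y=(p-\mathbf1)/\varepsilon$. By induction $\Psi_k=\psi_k(y)$, and so $\psi(y)=0$. Conversely, each $y\in\Omega$ continuously determines all coordinates other than $r_2,r_3$. They lie within $\delta/(2L)$ of $1$, and the only remaining condition is $r_2r_3=1$.

Let $\bar r=(1,2,\frac12,1,\dots,1)'$ and $\underline r=\bar r-\delta\mathbf1$. Impose

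$$r\ge\underline r,\qquad\mathbf1'r=\mathbf1'\bar r.\tag{9}$$

The equality reads $r_2+1/r_2=\frac52+\vartheta(y)$, with $|\vartheta(y)|<\delta/2$. The left side has derivative greater than $1/2$ on $[3/2,\infty)$. So there is exactly one admissible root, and it lies in $(2-\delta,2+\delta)$. Then $r_3>\frac12-\delta$.

Thus $r\mapsto y$ is a homeomorphism from the solution set of (8)–(9) onto $\Omega$. Every such solution satisfies $r>\underline r$ in all coordinates.

*Step 2: the stable system.* Add multiples of $r_1-1$ to the right sides in the last two lines of (8), so that the system becomes

$$1/r_i=(\gamma+\Gamma r)_i,\qquad\Gamma\mathbf1=\mathbf1.$$

Its positive solutions are unchanged. For an integer $\lambda\ge3$, put $\mu=(\lambda^2+1)/L$ and

$$\rho=\frac{\mu\mathbf1\mathbf1'-\Gamma}{\lambda^2},\quad R_i=(\gamma+\Gamma\underline r)_i+\frac\mu4,\quad A_i=\frac\lambda{R_i},\quad C_i=1,\quad Q_i=\lambda^2\Big(\underline r_i-\frac1{R_i}\Big).$$

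Take $\lambda$ so large that $\mu\ge2$, $\mu>\Gamma_{ij}$ and $R_i\ge2\lambda$ for all $i,j$. Then $\rho$ is a positive stochastic matrix, $0<A_i\le1/2$, and $Q_i>0$.

Here $\Upsilon_i=R_i+\mathcal E_i$ and $M_i=A_i\mathcal E_i$. If $\Upsilon_i=0$ then $M_i\ne0$, so (2) forces $\Upsilon_i>0$. With $r_i=1/\Upsilon_i$, equation (2) becomes

$$P_i=Q_i+A_i^2R_i-A_i^2R_i^2r_i=\lambda^2(\underline r_i-r_i).$$

Substitute this into $1/r_i=R_i+(\rho P)_i$. It follows that $\mathcal G$ corresponds exactly to the positive solutions of

$$1/r_i=(\gamma+\Gamma r)_i+\tau,\qquad\tau=\mu\mathbf1'(\bar r-r).\tag{10}$$

The subset $\mathcal G_-$ corresponds to $r\ge\underline r$.

For such a solution, the equations $1/r_2=r_3+\tau$ and $1/r_3=r_2+\tau$ give $\tau(r_2-r_3)=0$. If $r_2=r_3$, then $r_3\ge7/4$ and

$$-\tau\ge\mu\big(r_3-\tfrac12-L\delta\big)\ge2r_3-\tfrac32>r_3.$$

This contradicts $r_3+\tau=1/r_2>0$. Hence $\tau=0$, and $\mathcal G_-$ corresponds exactly to the solutions of (8)–(9). This proves (i). It also shows that all $P_i<0$ on $\mathcal G_-$.

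*Step 3: removing the other solutions.* For each mode $i$, add two modes.

- Mode $i'$ has $A=2$, $C=0$, $Q=R=1$. It jumps to $i'$ or $i$ with equal probability. Its equation is $P_{i'}=-1-2P_i$.
- Mode $i''$ has $A=C=Q=R=1$ and jumps to $i'$. For this mode, $\Upsilon=-2P_i$ and $M=-1-2P_i$.

The equation for $i''$ is solvable exactly when $P_i<0$, and it then determines $P_{i''}$ continuously. So the new $\mathcal G$ is homeomorphic to the old $\mathcal G_-$. Starting from mode $i'$, we have $\mathrm Ex(k)^2\ge2^kx(0)^2$ under every control. This proves (ii).

*Step 4: complexity.* Given the quadratics $\chi_j$ of Lemma 6, take

$$\psi=\sum_j\chi_j(y)^2+(|y|^2+y_0^2-1)^2.$$

Its zero set is compact, and is nonempty exactly when the $\chi_j$ have a common zero in the ball. We need only polynomially many $\psi_k$, each a sum or difference of two monomials of degree at most two. Thus $|\psi_k|\le2$ on $\Omega$, and we may take $\varepsilon=\delta/(8L)$. All the data then have polynomial bit length. Lemma 1 gives membership in $\exists\mathbb R$. ∎

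**Remark 3.** The systems in Theorem 4(ii) satisfy both hypotheses of [1, Theorem 3], since $0\in\mathcal S$ and $\tilde Q_i(0)>0$. The requirement there that the Riccati solution be maximal therefore cannot be dropped. Under those hypotheses, mere solvability does not imply stabilizability, and it is NP-hard to recognize.

## 4 Numerical example

First take

$$F(z)=\mathrm{diag}\left(\begin{bmatrix}1&z\\z&2\end{bmatrix},\begin{bmatrix}2z&2\\2&z\end{bmatrix}\right).$$

Its only feasible point is $z=\sqrt2$. Theorem 1 uses $12$ matrices of order $16$, and $t=\sqrt2$ suffices in (4). The result is an integer system of type N whose cost can be made semidefinite, but by no rational matrix $P$.

Next take Khachiyan's system $z_1\ge2$, $z_{j+1}\ge z_j^2$ for $j<d$. Theorem 1 gives integer data of dimension $O(d^2)$ with entries bounded by $2$ in absolute value. The set $\mathcal S$ is nonempty, but each of its elements has an entry of size at least $2^{2^{d-1}}$.

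The mechanism of Theorem 3 is already visible with two states. Let $L=1$, $A=B=0$, $R=I$, $\kappa=\pm1$, and

$$C=\begin{bmatrix}1&0\\1&0\end{bmatrix},\qquad D=\begin{bmatrix}0&1\\0&\kappa\end{bmatrix},\qquad Q=\begin{bmatrix}-1&0\\0&1\end{bmatrix}.$$

Since $C'QC=D'QD=0$, both signs give the same cost,

$$J_N=x(0)'Qx(0)+\mathrm E\sum_{k=0}^N|u(k)|^2.$$

Both also have the maximal Riccati solution $P=Q$. For $P=\left[\begin{smallmatrix}-1-a&z\\z&-Z\end{smallmatrix}\right]$ we find

$$\Upsilon(P)=\mathrm{diag}(2z-a-Z,\ 2\kappa z-a-Z).$$

If $\kappa=1$, the choice $z=1/2$, $a=Z=1/4$ solves (3). If $\kappa=-1$, an element of $\mathcal S_-$ would need $a,Z\ge0$ and $\mathrm{tr}\,\Upsilon=-2(a+Z)>0$, so $\mathcal S_-=\emptyset$. Thus the cost functional and the maximal solution together do not determine whether $\mathcal S_-$ is empty.

## 5 Conclusions

When stabilizability is not assumed, the condition that makes an indefinite LQ problem for a Markov jump system semidefinite is exactly as hard to verify as an arbitrary LMI. For systems without control, this happens already at cubic growth of second moments, and slower growth admits a polynomial-time test. For stable systems, the same completeness holds once the solution must be negative semidefinite. The two corresponding questions for the Riccati equation are $\exists\mathbb R$-complete, and every compact real algebraic set occurs in each.

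One case is not settled here: the exact complexity of $\mathcal S\ne\emptyset$ for stabilizable systems with no sign constraint.

## References

[1] H. Li, C. Han and H. Zhang, "Optimal control and stabilization problem for discrete-time Markov jump systems with indefinite weight costs," arXiv:1803.07270, 2018.

[2] O. L. V. Costa, M. D. Fragoso and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*, Springer, 2005.

[3] S. Chen, X. Li and X. Y. Zhou, "Stochastic linear quadratic regulators with indefinite control weight costs," SIAM J. Control Optim., vol. 36, 1998.

[4] M. Ait Rami and X. Y. Zhou, "Linear matrix inequalities, Riccati equations, and indefinite stochastic linear quadratic controls," IEEE Trans. Autom. Control, vol. 45, 2000.

[5] X. Li, X. Y. Zhou and M. Ait Rami, "Indefinite stochastic linear quadratic control with Markovian jumps in infinite time horizon," J. Global Optim., vol. 27, 2003.

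[6] O. L. V. Costa and W. L. de Paulo, "Generalized coupled algebraic Riccati equations for discrete-time Markov jump with multiplicative noise systems," Eur. J. Control, vol. 14, 2008.

[7] N. Li, Y. Wei and H. Zheng, "Indefinite stochastic linear-quadratic optimal control problem for a Markov regime-switching model," arXiv:2608.10597, 2026.

[8] J. C. Willems, "Least squares stationary optimal control and the algebraic Riccati equation," IEEE Trans. Autom. Control, vol. 16, 1971.

[9] W. A. Coppel, "Matrix quadratic equations," Bull. Austral. Math. Soc., vol. 10, 1974.

[10] H. L. Trentelman, "The regular free-endpoint linear quadratic problem with indefinite cost," SIAM J. Control Optim., vol. 27, 1989.

[11] M. Vukosavljev, A. P. Schoellig and M. E. Broucke, "The regular indefinite linear quadratic optimal control problem: stabilizable case," SIAM J. Control Optim., vol. 56, 2018.

[12] C. W. Scherer, "The general nonstrict algebraic Riccati inequality," Linear Algebra Appl., vol. 219, 1995.

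[13] M. V. Ramana, "An exact duality theory for semidefinite programming and its complexity implications," Math. Program., vol. 77, 1997.

[14] S. P. Tarasov and M. N. Vyalyi, "Semidefinite programming and arithmetic circuit evaluation," Discrete Appl. Math., vol. 156, 2008.

[15] M. Bodirsky, G. Loho and M. Skomra, "Reducing stochastic games to semidefinite programming," arXiv:2411.09646, 2024.

[16] A. A. Ahmadi, A. Chaudhry, I. Narang and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636, 2026.

[17] N. E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," Lecture Notes in Math., vol. 1346, Springer, 1988.

[18] M. Schaefer, "Realizability of graphs and linkages," in *Thirty Essays on Geometric Graph Theory*, Springer, 2013.

[19] M. Abrahamsen, A. Adamaszek and T. Miltzow, "The art gallery problem is $\exists\mathbb R$-complete," J. ACM, vol. 69, 2022.

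[20] R. V. Kadison, "Order properties of bounded self-adjoint operators," Proc. Amer. Math. Soc., vol. 2, 1951.

[21] A. Albert, "Conditions for positive and nonnegative definiteness in terms of pseudoinverses," SIAM J. Appl. Math., vol. 17, 1969.
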